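\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\title{Convergence of Switching Networks with Antagonistic Interactions:\\ A Short Proof by Random Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits discrete-time averaging over switching signed graphs, with positive self-weights and with all nonzero weights bounded away from zero. Meng, Shi, Johansson, Cao and Hong proved that the states converge, to limits of equal absolute value, if the graphs are uniformly jointly strongly connected, or bidirectional and infinitely jointly connected. We give one short, self-contained proof for both cases. Rounding the states at random to $-1$, $0$ or $1$ produces a process whose mean is the normalized trajectory. This process almost surely stops moving, and the result follows by taking expectations. Bipartite consensus is an immediate consequence when the network is also structurally balanced. Two examples with two nodes illustrate the construction.
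\end{abstract}

\section{Introduction}

Repeated averaging over a changing network has been studied at least since the work of \citet{TBA} on distributed optimization. For cooperative networks with weights bounded below, joint connectivity conditions for consensus are well understood \citep{BHOT,Moreau,HT}. The usual proof follows the influence of one node as it spreads through the network, and carries along a numerical bound that weakens as further nodes are reached.

In the model of \citet{Altafini}, a node reverses the sign of the states it receives from antagonistic neighbors. \citet{Meng} treated the discrete-time model on switching graphs. They show that the absolute values agree by a spreading estimate near $\lim_k\|x(k)\|_\infty$, carried out once for unidirectional and once for bidirectional graphs. Another estimate excludes oscillating signs, and a last one identifies the two camps of a structurally balanced network. Two other routes are known. The lifting of \citet{Hendrickx}, developed by \citet{Xia} and \citet{Liu}, passes to a cooperative network on $2n$ nodes. It then needs an analysis of the lifted graph and a convergence theorem for cooperative networks. \citet{PC} and \citet{PCC} observe that the absolute values satisfy an averaging inequality. The work then lies in a convergence theorem for such inequalities, after which the signs remain to be recovered.

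Here we prove all three theorems of \citet{Meng} from a single lemma. We write the normalized trajectory as the mean of a random process in $\{-1,0,1\}^n$, and show that this process comes to rest. The only estimate on the states is that an average of unequal numbers from $\{-1,0,1\}$, with weights at least $\lambda$, has absolute value at most $1-\lambda$. No bound is propagated through the network, and no $\varepsilon$ is chosen. Signs need no separate argument, and the two connectivity hypotheses are distinguished only in checking one graph property. We use no earlier consensus theorem. The outside tools are independent uniform random variables and bounded convergence.

Several ingredients are borrowed. That averaging describes the mean of a voter model is classical \citep{HL}. Closest to our argument, \citet{WTM} deduce consensus on a fixed cooperative graph from the absorption of such a model, and \citet{Parasnis} relate its finite-time agreement to the ergodicity of time-varying stochastic matrices. Unbiased rounding was used as a quantized consensus algorithm by \citet{ACR}. The two-valued voter model has a signed version \citep{Li}, but that version never comes to rest on a fixed structurally unbalanced graph. What we add is rounding through the third value $0$, which lets conflicting states die out. The count of surviving nodes in our proof is what remains of the classical spreading argument.

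\section{Problem Formulation and Main Results}

The network has node set $\V=\{1,\dots,n\}$. At time $k=0,1,\dots$, node $i$ holds a real number $x_i(k)$, and $x(k)\in\mathbb{R}^n$ collects these numbers.

\subsection{Interaction Graph}

Communication at time $k$ is described by a directed graph $\G_k$ on $\V$. The neighbor set $\N_i(k)$ consists of $i$ itself and all $j$ for which $(j,i)$ is an arc of $\G_k$. Such an arc carries a sign $s_{ij}(k)\in\{1,-1\}$, and $s_{ii}(k)=1$. The graph is \emph{bidirectional} if the reverse of each arc is also an arc. Signs may change with time, and opposite arcs need not have the same sign.

We write $\G([k_1,k_2))$ for the union of the graphs $\G_k$ with $k_1\le k<k_2$. An arc $(j,i)$ \emph{leaves} a set $S\subseteq\V$ if $j\in S$ and $i\notin S$. It \emph{enters} $S$ if $j\notin S$ and $i\in S$.

\begin{definition}\label{def:conn}
(i) The sequence $\{\G_k\}$ is \emph{uniformly jointly strongly connected} if, for some integer $T\ge1$, all the graphs $\G([k,k+T))$ are strongly connected.

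(ii) A sequence of bidirectional graphs is \emph{infinitely jointly connected} if all the graphs $\G([k,\infty))$ are connected.
\end{definition}

\subsection{Node Dynamics}

The states evolve by
\begin{equation}\label{eq:sys}
x_i(k+1)=\sum_{j\in\N_i(k)}a_{ij}(x(k),k)\,x_j(k),\qquad i\in\V .
\end{equation}
The weights may depend on the state and on time in any way that respects the following condition, which is the standing assumption of \citet{Meng}.

\begin{assumption}\label{ass}
There is $\lambda\in(0,1)$ such that, for all $i$, $x$ and $k$,
\[
\sum_{j\in\N_i(k)}|a_{ij}(x,k)|=1
\qquad\text{and}\qquad
s_{ij}(k)\,a_{ij}(x,k)\ge\lambda\quad\text{for all } j\in\N_i(k).
\]
\end{assumption}

\subsection{Main Results}

The theorems below are those of \citet{Meng}, with the same numbering.

\begin{theorem}\label{thm1}
Let Assumption~\ref{ass} hold and let $\{\G_k\}$ be uniformly jointly strongly connected. Then every solution of \eqref{eq:sys} converges, and its limit $x^*$ satisfies $|x_1^*|=\dots=|x_n^*|$.
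\end{theorem}

For bidirectional graphs, the waiting times between interactions may be unbounded.

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold, let every $\G_k$ be bidirectional, and let $\{\G_k\}$ be infinitely jointly connected. Then every solution of \eqref{eq:sys} converges, and its limit $x^*$ satisfies $|x_1^*|=\dots=|x_n^*|$.
\end{theorem}

The relative signs of the limits are determined when the nodes form two fixed camps.

\begin{definition}
The sequence $\{\G_k\}$ is \emph{structurally balanced} with respect to a partition $\V=\V_1\cup\V_2$ if, at all times, arcs within a part are positive and arcs between the parts are negative.
\end{definition}

\begin{theorem}\label{thm3}
Let the hypotheses of Theorem~\ref{thm1} or of Theorem~\ref{thm2} hold, and let $\{\G_k\}$ be structurally balanced with respect to $\V_1,\V_2$. Then for every solution of \eqref{eq:sys} there is $M^*\in\mathbb{R}$ such that $x_i(k)\to M^*$ for $i\in\V_1$ and $x_i(k)\to-M^*$ for $i\in\V_2$.
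\end{theorem}

\begin{remark}
The original form of Theorem~\ref{thm3} also asks that each negative arc recur infinitely often. That hypothesis is not needed.
\end{remark}

\section{Proofs}

We first prove a convergence lemma and then read off the theorems. The lemma uses the following reciprocity property, in which $T\ge1$ is a fixed integer.
\begin{quote}
(R)\quad For all $k\ge0$ and $S\subseteq\V$: if an arc of $\G_k$ leaves $S$, then an arc of $\G([k,k+T))$ enters $S$.
\end{quote}
For $T=1$ this is the cut-balance condition of \citet{HT}. Delayed versions appear in \citet{PCC}.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass} and \textup{(R)}, every solution of \eqref{eq:sys} converges. Its limit satisfies $x_i^*=s\,x_j^*$ whenever the arc $(j,i)$ occurs with sign $s$ infinitely often.
\end{lemma}

\begin{proof}
Fix a solution, and let $A(k)$ be the matrix of weights that it uses at time $k$, so that $x(k+1)=A(k)x(k)$. Keeping these matrices, scale the solution so that $\|x(0)\|_\infty\le1$.

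For $z\in\{-1,0,1\}^n$, the entry $(A(k)z)_i$ is an average, with weights at least $\lambda$, of the numbers $s_{ij}(k)z_j$, $j\in\N_i(k)$. One of them is $z_i$. Call node $i$ \emph{content} (in state $z$ at time $k$) if these numbers are all equal. If they are not, the smallest is at most $0$ and the largest is at least $0$. Hence
\begin{equation}\label{eq:gap}
(A(k)z)_i=z_i\ \text{ if $i$ is content},\qquad |(A(k)z)_i|\le1-\lambda\ \text{ otherwise}.
\end{equation}

\emph{Step 1: round at random.} For $u\in[-1,1]^n$ and $\theta\in(0,1)$, let $[u]_\theta$ have $i$th entry $\operatorname{sgn}u_i$ if $|u_i|>\theta$, and $0$ otherwise. If $\theta$ is uniform on $(0,1)$, then $[u]_\theta$ has mean $u$.

Take independent uniform variables $\theta_0,\theta_1,\dots$ and put $Z(0)=[x(0)]_{\theta_0}$. Call step $k$ \emph{active} if some node is not content in state $Z(k)$ at time $k$, and put
\[
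Z(k+1)=
\begin{cases}
[A(k)Z(k)]_{\theta_r} & \text{if $k$ is the $r$th active step, } r=1,2,\dots,\\[2pt]
A(k)Z(k)=Z(k) & \text{if $k$ is not active.}
\end{cases}
\]
The event that $k$ is the $r$th active step and $Z(k)=z$ depends only on $\theta_0,\dots,\theta_{r-1}$, so it is independent of $\theta_r$. Therefore $\E Z(k+1)=A(k)\,\E Z(k)$, and so
\begin{equation}\label{eq:mean}
\E Z(k)=x(k)\qquad\text{for all }k.
\end{equation}

\emph{Step 2: almost surely, only finitely many steps are active.} Cut $\theta_1,\theta_2,\dots$ into blocks of length $nT$. Each block, independently, has all its terms above $1-\lambda$ with probability $\lambda^{nT}$, so almost surely some block does. If this block is never used up, we are done. Otherwise, consider the period from the step that uses its first term to the step that uses its last. By \eqref{eq:gap}, at every step of this period
\begin{center}
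\emph{content nodes keep their values, and all other nodes become $0$.}
\end{center}
In particular, the support $S=\{i:Z_i\ne0\}$ cannot grow.

Split the $nT$ active steps of the period into $n$ groups of $T$ consecutive ones, and let $k$ be the first step of a group. The steps $k,\dots,k+T-1$ come no later than the last step of that group, and $S$ shrinks at one of them. For if not, all nodes of $S$ are content at all these steps, so no arc of $\G([k,k+T))$ enters $S$. By (R), no arc of $\G_k$ leaves $S$. The nodes outside $S$ then see only zeros at time $k$ and are content too, although $k$ is active.

Thus $S$ shrinks $n$ times. After the period $Z=0$, and no later step is active.

\emph{Step 3: take the mean.} By Step 2, almost surely there is a time after which all nodes are content and $Z(k)$ equals a fixed vector $Z^*$. If $(j,i)$ occurs with sign $s$ infinitely often, it follows that $Z_i^*=sZ_j^*$. By \eqref{eq:mean} and bounded convergence, $x(k)\to x^*:=\E Z^*$, and $x_i^*=s\,x_j^*$.
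\end{proof}

\subsection{Proof of Theorems~\ref{thm1} and~\ref{thm2}}

Suppose that an arc of $\G_k$ leaves $S$. In Theorem~\ref{thm1}, the strongly connected graph $\G([k,k+T))$ has an arc entering $S$. In Theorem~\ref{thm2}, the reverse arc enters $S$, and we take $T=1$. So (R) holds, and $x(k)$ has a limit $x^*$ by Lemma~\ref{lem}.

There are finitely many signed arcs, so from some time $K$ on, every signed arc that occurs does so infinitely often. The lemma gives
\begin{equation}\label{eq:lim}
x_i^*=s_{ij}(k)\,x_j^*\qquad\text{for all } k\ge K,\ i\in\V,\ j\in\N_i(k).
\end{equation}
Since $\G([K,\infty))$ is connected, all the $|x_i^*|$ are equal. \qed

\subsection{Proof of Theorem~\ref{thm3}}

Put $\sigma_i=1$ on $\V_1$ and $\sigma_i=-1$ on $\V_2$. Then $s_{ij}(k)=\sigma_i\sigma_j$, so \eqref{eq:lim} says that $\sigma_ix_i^*=\sigma_jx_j^*$ along every arc of the connected graph $\G([K,\infty))$. Let $M^*$ be the common value. \qed

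\section{Numerical Example}

For two nodes the rounded process can be followed by hand. Consider
\[
A_1=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
A_2=\frac12\begin{bmatrix}1&1\\-1&1\end{bmatrix}.
\]
Both graphs are bidirectional, and we can take $\lambda=1/2$ and $T=1$.

The graph of $A_1$ is structurally balanced. From $x(0)=(1,0)$, the first step gives $Z(1)=(1,-1)$ or $Z(1)=(0,0)$, each with probability $1/2$. In either state both nodes are content. The mean $(1/2,-1/2)$ is the bipartite limit of Theorem~\ref{thm3}.

For $A_2$, node $1$ is content when $z_1=z_2$, and node $2$ when $z_2=-z_1$. The only resting state is therefore $0$, which shows why two values would not suffice. From $x(0)=(1,1)$, the process follows the cycle
\[
(1,1)\to(1,0)\Rightarrow(1,-1)\to(0,-1)\Rightarrow(-1,-1)\to\cdots,
\]
except that at each double arrow it falls to $0$ with probability $1/2$. Hence $\|x(2l)\|_\infty=2^{-l}$. Inserting any number of steps without communication only adds inactive steps, which use no $\theta_r$. This is why the unbounded waiting times of Theorem~\ref{thm2} require no extra work.

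\section{Conclusions}

For signed averaging with positive self-weights and nonzero weights bounded away from zero, we showed that under the reciprocity property (R) each normalized trajectory is the mean of a three-valued process that almost surely comes to rest. For uniformly jointly strongly connected graphs, and for infinitely jointly connected bidirectional graphs, this one fact gives the existence of the limits and the agreement of their absolute values. Under structural balance it also gives bipartite consensus. It would be interesting to know whether a similar rounding can handle weights that tend to zero.

\end{document}
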